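# LIMITING STATIONARITY AND DIFFERENTIAL SENSITIVITY FOR THE OPTIMAL SELECTION OF THE WEIGHT IN A TOTAL VARIATION MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bilevel problem of Hintermüller and Rautenberg for choosing the weight function in anisotropic total variation restoration is studied without smoothing. The domain is a rectangle, the data are arbitrary in $L^2$, and the forward operator $K$ has $K^*K$ invertible. The regularized optimality system is shown to pass to the limit along strongly convergent weights, in particular along minimizers, when its artificial Laplacian is removed first and the other three parameters then vanish at arbitrary rates. The limit is a stationarity system with componentwise complementarity, and it holds at every local minimizer. The key is a uniform second-order estimate which makes the predual variables strongly compact. The solution map is directionally differentiable whenever the reconstruction takes countably many values. In general it is not: for a $C^\infty$ image, even the squared residual norm can fail to have a left derivative with respect to a scalar weight.

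**Key words.** Weighted total variation, Fenchel predual, bilevel optimization, C-stationarity, compensated compactness, directional differentiability.

**AMS subject classifications.** 49K20, 49K40, 49J52, 90C33, 94A08

## 1. Introduction.

The weighted total variation model restores an image from data $f\in L^2(\Omega)$ by solving

$$\text{(P)}\qquad \text{minimize}\quad \frac12\|Ku-f\|^2+\int_\Omega\alpha|\mathcal Du|\quad\text{over }u\in BV(\Omega).$$

Here $|\mathcal Du|=|\mathcal D_1u|+|\mathcal D_2u|$, the weight $\alpha$ is a positive function, and $B=K^*K$ is invertible on $L^2(\Omega)$. With $|v|_B^2=(v,B^{-1}v)$, its Fenchel predual is

$$\text{(D)}\qquad \text{minimize}\quad J_D(\mathbf p):=\frac12|\operatorname{div}\mathbf p+K^*f|_B^2\quad\text{over }\mathbf K(\alpha):=\{\mathbf p\in H_0(\operatorname{div}):|\mathbf p|_\infty\le\alpha\}.$$

All solutions of (D) have the same divergence. Hintermüller and Rautenberg [11] select the weight through

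$$(\mathbb P)\qquad \text{minimize}\quad j(\alpha)+N(\alpha)\quad\text{over }\alpha\in\mathcal A_{\rm ad},\qquad j(\alpha):=J_0(\operatorname{div}\mathbf p(\alpha)),$$

where $J_0$ penalizes local residual variances outside a corridor and $N$ is a Sobolev penalty.

The optimality system in [11, Proposition 6.3] and the algorithm in [12] concern a substitute for $(\mathbb P)$. In it, (D) receives a Laplacian of strength $\beta$ and an $L^2$ term of strength $\gamma$, and its constraint is replaced by a penalty with parameter $\epsilon$ and smoothing width $\delta$. Two questions are left open in [11, Section 7]. Can one pass to the limit in that system and obtain a stationarity system for $(\mathbb P)$? And how does the solution of (D) depend on $\alpha$ to first order?

Both questions are understood for the obstacle problem in $H^1_0$; see [1, 9] for limits of penalized systems and [8, 15] for directional derivatives. Those arguments use truncation and strong convergence of the states. Truncation does not act on $H_0(\operatorname{div})$, however, and energy arguments give strong convergence of $\operatorname{div}\mathbf p$ only. Moreover, the derivative with respect to the weight contains the product of $\mathbf p$ with a multiplier that converges only weakly.

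We answer both questions on rectangles.

1. After $\beta\to0$, the predual variables are strongly compact as $(\gamma,\delta,\epsilon)\to0$, provided the weights converge in $H^1(\Omega)\cap C(\overline\Omega)$ (Theorem 3.1).
2. The regularized system then passes to the limit. The result is a system of C-stationarity type which every local minimizer of $(\mathbb P)$ satisfies. No regularity of $f$ and no assumption on the active sets is needed (Theorems 4.2 and 4.3).
3. If the reconstruction takes countably many values, it has an explicit directional derivative (Theorem 5.2). Under strict complementarity, the regularized derivatives converge to the true one if $\gamma=o(\epsilon\delta)$. This coupling is sharp when convergent perturbations of the data are admitted (Corollary 5.3 and Example 5.4).
4. Directional differentiability fails in general, even for $K=I$, $f\in C^\infty(\overline\Omega)$ and scalar weights (Theorem 5.5). Thus the system in item 2 could not have been obtained by differentiating the solution map.

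The closest earlier limit passages are [4, 5], where the total variation is unsmoothed while an $H^1$ term is kept in the primal lower-level problem. The sensitivity analysis of [3] also takes place in $H^1_0$. Stationarity systems without such a term have been derived after discretization [6, 13]; see [18] for recent algorithms. Among our tools, integrating mixed second derivatives by parts is classical [7], and its use for showing that two monotone operators form an acute angle goes back to Brézis [2]. Rescaling a feasible element to fit a new bound is familiar from quasi-variational inequalities [10]. Widely separated scales were used to build nondifferentiable projections in [17].

Section 2 fixes notation and removes $\beta$. Section 3 proves compactness, Section 4 derives the limiting system, and Section 5 treats sensitivity.

## 2. Notations and preliminaries.

Throughout, $\Omega=(0,L_1)\times(0,L_2)$ up to translation. The $L^2$ norm and inner product are $\|\cdot\|$ and $(\cdot,\cdot)$, and $T_M(t)=\max\{-M,\min\{t,M\}\}$. We put $X=H^1(\Omega)\cap C(\overline\Omega)$, with the sum of the two norms, and write $X_+$ for its elements that are positive on $\overline\Omega$.

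The functional $J_0:L^2(\Omega)\to\math bb R$ is only required to be $C^1$ and bounded below, which covers the variance corridor. As in [11], the exponent in $(\mathbb P)$ is $s>2$. For $\lambda>0$ we take

$$N(\alpha)=\frac\lambda s\int_\Omega|\alpha|^s+|\nabla\alpha|^s,\qquad \mathcal A_{\rm ad}=\{\alpha\in W^{1,s}(\Omega):\underline\alpha\le\alpha\le\overline\alpha\}\neq\emptyset,$$

with $\underline\alpha$ bounded away from zero.

Let $\alpha\in X_+$. By [11, Proposition 3.2, Lemma 3.3, Theorem 3.4], (D) has a solution $\mathbf p$, the unique solution of (P) is

$$u=u(\alpha)=B^{-1}(\operatorname{div}\mathbf p+K^*f),\tag{2.1}$$

and the lower semicontinuous functional

$$\Gamma(v):=\int_\Omega\alpha|\mathcal Dv|+(\operatorname{div}\mathbf p,v)$$

is nonnegative on $L^2(\Omega)$ and vanishes at $u$. Hence $\mathcal F:=\{\Gamma=0\}$ is a closed convex cone. We call a set of positive measure *rigid* if every $v\in\mathcal F$ is constant on it. The closed subspace of $L^2(\Omega)$ of all Borel functions of $u$ is denoted by $V$. Lipschitz functions of $u$ are dense in $V$.

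If $h\in X$ and $\mathbf v\in H_0(\operatorname{div})$ is bounded, Green's formula shows that $h\mathbf v\in H_0(\operatorname{div})$ and $\operatorname{div}(h\mathbf v)=h\operatorname{div}\mathbf v+\nabla h\cdot\mathbf v$.

For $\gamma,\delta,\epsilon\in(0,1]$, the regularized lower-level problem of [11] is

$$(\tilde{\rm D})\qquad\text{minimize}\quad \frac\beta2\|\nabla\mathbf p\|^2+\frac\gamma2\|\mathbf p\|^2+J_D(\mathbf p)+\frac1\epsilon\sum_{i=1}^2\int_\Omega G_\delta(|p_i|-\alpha),$$

posed in $H^1_0(\Omega)^2$ if $\beta>0$ and in $H_0(\operatorname{div})$ if $\beta=0$. The function $G_\delta\in C^2(\mathbb R)$ vanishes for $t\le0$, and $G_\delta''(t)=\min\{1,t/\delta\}$ for $t\ge0$. For the solution $\mathbf p$ we write

$$z_i=T_1(p_i/\alpha),\qquad e_i=p_i-\alpha z_i,\qquad \mu_i=\frac{z_i}{\epsilon}G_\delta'(|e_i|),\qquad c_i=\frac1\epsilon G_\delta''(|e_i|).$$

Direct computation gives

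$$|\mu_i|\le c_i|e_i|,\qquad c_ie_i^2\le\frac6\epsilon G_\delta(|e_i|),\qquad c_i=\min\Big\{\frac1\epsilon,\Big(\frac{2|\mu_i|}{\epsilon\delta}\Big)^{1/2}\Big\}.\tag{2.2}$$

The adjoint state $\mathbf q$ minimizes, over the same space,

$$\frac\beta2\|\nabla\mathbf q\|^2+\frac12\sum_i\int_\Omega(\gamma+c_i)q_i^2+\frac12|\operatorname{div}\mathbf q|_B^2+(J_0'(\operatorname{div}\mathbf p),\operatorname{div}\mathbf q).\tag{2.3}$$

Let $\tilde j$ be defined like $j$, with $(\tilde{\rm D})$ in place of (D). For $\beta>0$, formula (6.4) of [11] gives

$$\tilde j'(\alpha)h=-\sum_i\int_\Omega c_iz_iq_ih.\tag{2.4}$$

**Proposition 2.1.** *Fix $\gamma,\delta,\epsilon>0$.*

(i) *For $\beta=0$, the map $\alpha\mapsto\mathbf p(\alpha)\in H_0(\operatorname{div})$ is Lipschitz continuous for the $L^2$ norm and Gâteaux differentiable on $X_+$, and* (2.4) *holds.*

(ii) *If $\beta_k\downarrow0$ and $\alpha_k\to\alpha$ in $L^2(\Omega)$, with all weights in $X_+$, then $\mathbf p_k$ and $\mathbf q_k$ converge in $H_0(\operatorname{div})$ to their counterparts for $\beta=0$. The densities in* (2.4) *converge in $L^2(\Omega)$.*

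*Proof.* The function $\mu_i$ is $C^1$ in $(p_i,\alpha)$, has bounded derivatives, and is nondecreasing in $p_i$. A difference quotient of $\mathbf p$ therefore solves a linear equation whose coefficients are averages of these derivatives. This equation is uniformly coercive on $H_0(\operatorname{div})$, which gives the Lipschitz bound. The coefficients then converge boundedly in measure, so the quotients converge strongly to the solution of the linearized equation. Testing it with $\mathbf q$ gives (2.4).

For (ii), compare $\mathbf p_k$ with a fixed element of $H^1_0(\Omega)^2$. This space is dense in $H_0(\operatorname{div})$, so $\{\mathbf p_k\}$ is a minimizing sequence for the strongly convex problem with $\beta=0$, and it converges. Hence $c_{k,i}$ and $c_{k,i}z_{k,i}$ converge boundedly in measure. The same comparison in (2.3) gives the convergence of $\mathbf q_k$. ∎

From now on $\beta=0$; Remark 4.4 returns to $\beta>0$. Define $u$ by (2.1) and put $w=J_0'(\operatorname{div}\mathbf p)+B^{-1}\operatorname{div}\mathbf q$. The state and adjoint equations say that $u,w\in H^1(\Omega)$ and

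$$\partial_iu=\gamma p_i+\mu_i,\qquad\partial_iw=(\gamma+c_i)q_i.\tag{2.5}$$

Our hypothesis for the limit passage is

$$\text{(A)}\qquad\alpha_n,\alpha\in X_+,\quad\alpha_n\to\alpha\text{ in }X,\quad f_n\to f\text{ in }L^2(\Omega),\quad(\gamma_n,\delta_n,\epsilon_n)\to0.$$

The associated objects are $\mathbf p_n,u_n,\mathbf q_n,w_n,j_n$, and so on. Constants $C$ do not depend on $n$.

**Lemma 2.2** (cf. [11, Theorem 5.1]). *Under* (A), *$\{\mathbf p_n\}$ is bounded in $H_0(\operatorname{div})$ and its weak cluster points solve* (D). *Moreover, $\operatorname{div}\mathbf p_n$ converges in $L^2(\Omega)$, $\|\mathbf e_n\|\to0$, and $\int_\Omega c_{n,i}e_{n,i}^2\to0$. Uniform convergence of $\alpha_n$ suffices here.*

*Proof.* Let $\mathbf p^*$ solve (D) and let $t_n=\min(\alpha_n/\alpha)\to1$. The field $t_n\mathbf p^*$ incurs no penalty, so the upper limit of the optimal values is at most $J_D(\mathbf p^*)$. Thus $\operatorname{div}\mathbf p_n$ is bounded and, by (2.2), $\|\mathbf e_n\|^2\le C(\delta_n^2+\epsilon_n)$. Weak cluster points therefore lie in $\mathbf K(\alpha)$. By lower semicontinuity they solve (D), the norms $|\operatorname{div}\mathbf p_n+K^*f_n|_B$ converge to that of the limit, and the penalty terms tend to zero. Now use (2.2) again. ∎

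## 3. Compactness of the predual variables.

**Theorem 3.1.** *Under* (A), *a subsequence of $\{\mathbf p_n\}$ converges strongly in $H_0(\operatorname{div})$ to a solution $\mathbf p$ of* (D) *with $\partial_1p_1,\partial_2p_2\in L^2(\Omega)$. Along it, $z_{n,i}\to p_i/\alpha$ uniformly on almost every line parallel to the $x_i$-axis.*

We split the constraint violation into two parts:

$$a_i=T_{\epsilon\gamma}(e_i),\qquad b_i=e_i-a_i,\qquad\hat{\mathbf p}=\mathbf p-\mathbf b=\alpha\mathbf z+\mathbf a.$$

The fields $\hat{\mathbf p}_n$ are uniformly bounded.

**Lemma 3.2.** *Under* (A), *the fields $\mathbf z_n,\mathbf a_n,\mathbf b_n$ belong to $H^1(\Omega)^2\cap H_0(\operatorname{div})$. With the index $n$ suppressed,*

$$\|\partial_iz_i\|+\|\partial_ia_i\|+\|\partial_ib_i\|\le C,\qquad i=1,2,\tag{3.1}$$

$$\|1_{\{|z_2|<1\}}\partial_2z_1\|+\sqrt{\epsilon\gamma}\,\|\partial_2z_1\|\le C.\tag{3.2}$$

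*The same holds with the indices exchanged. Furthermore, $\|\partial_ib_{n,i}\|\to0$.*

*Proof. Step 1: Regularity.* Reflect $u$ and $\alpha$ evenly across the sides of $\Omega$. Reflect $p_i$ oddly in $x_i$ and evenly in the other variable. On the resulting torus, the state equation in (2.5) remains valid, and $\operatorname{div}\mathbf p\in L^2$ because the normal trace of $\mathbf p$ vanishes. Integrals in this proof are over the torus.

Solving the state equation gives $p_i=A(\alpha,\partial_iu)$. The function $A$ is Lipschitz, with constant $1$ in its first argument, and has slope at least $(\gamma+1/\epsilon)^{-1}$ in its second. For a difference quotient $D_h$ it follows that

$$\frac{\|D_h\nabla u\|^2}{\gamma+1/\epsilon}-\sqrt2\|\nabla\alpha\|\|D_h\nabla u\|\le(D_h\mathbf p,D_h\nabla u)\le\|\operatorname{div}\mathbf p\|\|D_h\nabla u\|.$$

Thus $u\in H^2$ and $\mathbf p,\mathbf z,\mathbf a,\mathbf b\in H^1$. By symmetry, their normal components vanish on $\partial\Omega$. For $H^1$ functions on the torus we have

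$$\int\partial_1\phi\,\partial_2\psi=\int\partial_2\phi\,\partial_1\psi.\tag{3.3}$$

*Step 2: The mixed derivatives.* Put

$$\xi_1=\partial_{12}u-\gamma z_1\partial_2\alpha,\qquad\xi_2=\partial_{12}u-\gamma z_2\partial_1\alpha.$$

Let $\kappa_i=1/(\gamma\alpha)$ on $I_i:=\{|z_i|<1\}$ and $\kappa_i=1/(\gamma+c_i)$ elsewhere. Almost everywhere, $\nabla e_i=0$ on $I_i$ and $\nabla z_i=0$ off $I_i$. Differentiating $\partial_iu=\gamma\alpha z_i+\gamma e_i+\mu_i$ therefore gives

$$\partial_2z_1=1_{I_1}\kappa_1\xi_1,\qquad\partial_2e_1=1_{I_1^c}\kappa_1\xi_1,\qquad\partial_2b_1=1_{\{|e_1|>\epsilon\gamma\}}\kappa_1\xi_1,$$

and symmetrically for the second components.

We have $\kappa_i\le C/\gamma$ everywhere. On $\{|e_i|>\epsilon\gamma\}$ we have $\kappa_i\le\omega/\gamma$, where $\omega=\max\{\delta,\epsilon\gamma\}\to0$. In addition,

$$2\xi_1\xi_2\ge\xi_1^2+\xi_2^2-2\gamma^2|\nabla\alpha|^2.\tag{3.4}$$

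Hence, for $\mathbf v,\mathbf v'\in\{\mathbf z,\mathbf e\}$,

$$\partial_2v_1\,\partial_1v_2'\ge-C|\nabla\alpha|^2,\qquad\partial_2v_1\,\partial_1b_2\ge-C\omega|\nabla\alpha|^2.\tag{3.5}$$

*Step 3: The bounds.* Multiply

$$\alpha\operatorname{div}\mathbf z+\operatorname{div}\mathbf e=\operatorname{div}\mathbf p-\mathbf z\cdot\nabla\alpha$$

by $\operatorname{div}\mathbf z$. Since $\partial_ie_i\,\partial_iz_i=0$, relations (3.3) and (3.5) give $(\operatorname{div}\mathbf e,\operatorname{div}\mathbf z)\ge-C$. Thus $\operatorname{div}\mathbf z$ is bounded in $L^2$, and then so is $\operatorname{div}\mathbf e$. Expanding $\|\operatorname{div}(\mathbf z+\mathbf e)\|^2$ and using (3.3) and (3.4), we obtain

$$\sum_i\|\partial_i(z_i+e_i)\|^2+\int\kappa_1\kappa_2(\xi_1^2+\xi_2^2)\le C.$$

At almost every point, at most one of $\partial_iz_i,\partial_ia_i,\partial_ib_i$ is nonzero. This proves (3.1). The ratio $\kappa_1/\kappa_2$ equals $1$ on $I_1\cap I_2$ and never exceeds $C/(\epsilon\gamma)$. This proves (3.2).

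*Step 4: The last assertion.* We restore the index on $\alpha_n$. Given $\tau\in(0,1)$, choose a smooth positive $\tilde\alpha$ on the torus with $|\tilde\alpha-\alpha_n|_X\le\tau$ for large $n$. By (3.1),

$$\|\operatorname{div}(\tilde\alpha\mathbf z+\mathbf e)-\operatorname{div}\mathbf p_n\|=\|\operatorname{div}((\tilde\alpha-\alpha_n)\mathbf z)\|\le C\tau.$$

Since $b_2\to0$ in $L^2$, we have $\partial_2b_2\rightharpoonup0$. As $\operatorname{div}\mathbf p_n$ converges strongly,

$$(\operatorname{div}(\tilde\alpha\mathbf z+\mathbf e),\partial_2b_2)\le C\tau+o(1).$$

The four terms on the left satisfy, by (3.3) and (3.5),

$$\begin{aligned}
(\partial_2e_2,\partial_2b_2)&=\|\partial_2b_2\|^2,\\
(\partial_1e_1,\partial_2b_2)&\ge-C\omega,\\
(\partial_2(\tilde\alpha z_2),\partial_2b_2)&=(\partial_2\tilde\alpha,\partial_2|b_2|)\to0,\\
(\partial_1(\tilde\alpha z_1),\partial_2b_2)&=(\tilde\alpha\,\partial_2z_1,\partial_1b_2)-(\partial_1(z_1\partial_2\tilde\alpha),b_2)\ge-o(1).
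\end{aligned}$$

Hence $\limsup\|\partial_2b_2\|^2\le C\tau$. Let $\tau\to0$, and argue symmetrically for $b_1$. ∎

*Proof of Theorem 3.1.* Pass to a subsequence with $\mathbf z_n\rightharpoonup\mathbf z$. Then $\mathbf p=\alpha\mathbf z$ solves (D), $\partial_ip_i\in L^2$, and

$$\operatorname{div}\hat{\mathbf p}_n\to\operatorname{div}\mathbf p\quad\text{in }L^2(\Omega).\tag{3.6}$$

We claim that, weakly in $L^2$,

$$z_{n,1}z_{n,2}\rightharpoonup z_1z_2,\qquad z_{n,1}\partial_2a_{n,2}\rightharpoonup0,\qquad z_{n,1}\partial_2z_{n,2}\rightharpoonup z_1\partial_2z_2.\tag{3.7}$$

These sequences are bounded in $L^2$, so it suffices to test with a smooth function $\phi$ on the torus. Let

$$Z_n^h(x)=\frac1h\int_0^hz_{n,1}(x_1,x_2+t)\,dt,$$

and define $Z^h$ from $z_1$ in the same way. For fixed $h$, (3.1) bounds $Z_n^h$ in $H^1$, so $Z_n^h\to Z^h$ in $L^2$. Also, $Z^h\to z_1$ as $h\to0$.

The first limit is the standard one of compensated compactness [16]. Indeed, $(z_{n,1}-Z_n^h,\phi z_{n,2})=O(h)$ by (3.1). The second follows by integration by parts, since $|a_{n,2}|\le\epsilon_n\gamma_n$ and (3.2) give $\|a_{n,2}\partial_2z_{n,1}\|\to0$.

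For the third, fix $\eta\in(0,1/2)$ and define on $[-1,1]$

$$\theta(t)=T_1\Big(\frac t{1-\eta}\Big),\qquad\psi(t)=t-\theta(t),\qquad\chi(t)=\min\Big\{1,\frac{1-|t|}\eta\Big\}.$$

Then $|\psi|\le\eta$, both $\psi$ and $\chi$ vanish at $\pm1$, and $\chi=1$ where $\theta'\ne0$.

By (3.1) and (3.2), the $x_2$-derivatives of $\chi(z_{n,2})$ and of $\chi(z_{n,2})z_{n,1}$ have norm at most $C/\eta$. Comparing these two functions with their translates yields

$$\|\chi(z_{n,2})(Z_n^h-z_{n,1})\|\le Ch/\eta.$$

Letting $n\to\infty$ and then $h\to0$, we find

$$(\phi(z_{n,1}-z_1),\partial_2\theta(z_{n,2}))\to0.$$

For the remaining part, integration by parts and (3.2) give

$$|(\phi z_{n,1},\partial_2\psi(z_{n,2}))|\le C\eta,\qquad|(\phi z_1,\partial_2\psi(z_{n,2}))|\le C\|z_1-Z^h\|+C\eta/h.$$

Take $h=\sqrt\eta$ and let $\eta\to0$. Since $\partial_2z_{n,2}\rightharpoonup\partial_2z_2$, this proves (3.7).

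Because $\alpha_n\to\alpha$ in $X$ and $\mathbf a_n\to0$ uniformly, (3.7) implies $\hat p_{n,1}\partial_2\hat p_{n,2}\rightharpoonup p_1\partial_2p_2$. The first components vanish at $x_1=0$. Hence, by (3.6),

$$\int_\Omega\hat p_{n,1}^2=2\int_\Omega(L_1-x_1)\,\hat p_{n,1}\big(\operatorname{div}\hat{\mathbf p}_n-\partial_2\hat p_{n,2}\big)\longrightarrow2\int_\Omega(L_1-x_1)\,p_1\partial_1p_1=\int_\Omega p_1^2.$$

The second component is treated alike. Thus $\hat{\mathbf p}_n$, $\mathbf p_n$ and $\mathbf z_n$ converge strongly in $L^2$. Finally,

$$\int_0^{L_2}\sup_{x_1}|z_{n,1}-z_1|^2\,dx_2\le2\|z_{n,1}-z_1\|\,\|\partial_1(z_{n,1}-z_1)\|\to0,$$

which gives uniform convergence on almost every line along a further subsequence. ∎

## 4. The limiting stationarity system.

**Definition 4.1.** *A triple $(\mathbf p,w,d)\in H_0(\operatorname{div})\times L^2(\Omega)^2$ solves the limiting adjoint system at $\alpha\in X_+$ if:*

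(a) *$\mathbf p$ solves* (D) *and $\partial_1p_1,\partial_2p_2\in L^2(\Omega)$;*

(b) *$w=J_0'(\operatorname{div}\mathbf p)+B^{-1}d$ and $(w,d)\le0$;*

(c) *for $i=1,2$, on almost every line parallel to the $x_i$-axis, $w$ is constant on each interval on which $|p_i|<\alpha$;*

(d) *$(d,v)=0$ for all $v\in V$;*

(e) *$w$ is constant on every rigid set.*

By (a), $p_i$ is continuous on almost every line in (c). The distribution $\mathcal Dw$ is the multiplier in the adjoint equation, and (c) says that it vanishes on the inactive set, one component at a time. The function $d$ replaces $\operatorname{div}\mathbf q$, as we have no bound on $\mathbf q_n$ itself. Condition (d) expresses complementarity between the adjoint state and $\mathcal Du$, level by level.

**Theorem 4.2.** *Under* (A), *along a subsequence,*

$$\mathbf p_n\to\mathbf p\text{ in }H_0(\operatorname{div}),\qquad w_n\rightharpoonup w,\quad\operatorname{div}\mathbf q_n\rightharpoonup d\text{ in }L^2(\Omega),$$

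*and the limits satisfy* (a)–(d). *Whenever $h_n\to h$ in $X$,*

$$j_n'(\alpha_n)h_n\to\big(w,\operatorname{div}(h\mathbf p/\alpha)\big).\tag{4.1}$$

*If $\gamma_n/(\epsilon_n\delta_n)\to0$, then* (e) *holds as well.*

*Proof. Step 1: Conditions* (a), (b) *and* (d). Take the subsequence of Theorem 3.1, which gives (a). By (2.5),

$$E_n:=\sum_i\int_\Omega(\gamma_n+c_{n,i})q_{n,i}^2=-(J_0'(\operatorname{div}\mathbf p_n),\operatorname{div}\mathbf q_n)-|\operatorname{div}\mathbf q_n|_B^2.$$

Thus $E_n$, $\operatorname{div}\mathbf q_n$ and $w_n$ are bounded, and we may pass to weak limits. Lower semicontinuity yields

$$0\le\limsup E_n\le-(w,d),\tag{4.2}$$

which proves (b). For Lipschitz $\varphi$, we obtain from (2.2), (2.5) and Lemma 2.2 that

$$|(\operatorname{div}\mathbf q_n,\varphi(u_n))|\le CE_n^{1/2}\Big(\gamma_n\|\mathbf p_n\|^2+\sum_i\int_\Omega c_{n,i}e_{n,i}^2\Big)^{1/2}\to0.$$

Since $u_n\to u$ in $L^2$, this proves (d).

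*Step 2: Condition* (c). Fix a compact interval $I\subset(0,L_1)$ with rational endpoints and $m\in\mathbb N$. Let $Y_{I,m}$ be the set of $x_2$ for which $|z_{n,1}(\cdot,x_2)|<1$ on $I$ for all $n\ge m$. On $I\times Y_{I,m}$ we have $c_{n,1}=0$ for $n\ge m$. For measurable $Y\subset Y_{I,m}$ and smooth $\varphi$ supported in $I$,

$$|(w_n,\varphi'(x_1)1_Y(x_2))|=\gamma_n|(q_{n,1},\varphi1_Y)|\le C\sqrt{\gamma_nE_n}\to0.$$

So $w(\cdot,x_2)$ is constant on $I$ for almost every $x_2\in Y_{I,m}$. By Theorem 3.1, almost every $x_2$ with $|p_1(\cdot,x_2)|<\alpha(\cdot,x_2)$ on $I$ belongs to some $Y_{I,m}$. This proves (c) for $i=1$, and $i=2$ is symmetric.

*Step 3: The derivative.* Test the adjoint equation with $h_n\hat{\mathbf p}_n/\alpha_n=h_n\mathbf z_n+h_n\mathbf a_n/\alpha_n$ and compare with (2.4). Since $|a_{n,i}|\le\epsilon_n\gamma_n$,

$$\big|j_n'(\alpha_n)h_n-(w_n,\operatorname{div}(h_n\hat{\mathbf p}_n/\alpha_n))\big|\le CE_n^{1/2}\Big(\sqrt{\gamma_n}+\epsilon_n\gamma_n\sqrt{\gamma_n+1/\epsilon_n}\Big)\to0.$$

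The fields $\hat{\mathbf p}_n$ converge boundedly in measure. Together with (3.6), this gives

$$\operatorname{div}(h_n\hat{\mathbf p}_n/\alpha_n)=\frac{h_n}{\alpha_n}\operatorname{div}\hat{\mathbf p}_n+\hat{\mathbf p}_n\cdot\nabla\frac{h_n}{\alpha_n}\to\operatorname{div}(h\mathbf p/\alpha)\quad\text{in }L^2(\Omega),$$

and (4.1) follows.

*Step 4: Condition* (e). Put $\rho_n=(\gamma_n/(\epsilon_n\delta_n))^{1/2}\to0$, $\tau_n=\gamma_n/\rho_n$, and

$$S_{n,i}=\{|\mu_{n,i}|\le\tau_n|\partial_iw_n|\},\qquad M_{n,i}=\int_{S_{n,i}}|\partial_iw_n|.$$

By (2.2), $c_{n,i}\le(2\rho_n|\partial_iw_n|)^{1/2}$ on $S_{n,i}$. Therefore

$$M_{n,i}^2\le E_n\int_{S_{n,i}}(\gamma_n+c_{n,i})\le C\gamma_n+C(\rho_nM_{n,i})^{1/2},$$

so $M_{n,i}\to0$.

Let $Z$ be rigid and $\sigma\in\{0,1\}$. Set $y_n=u_n/\tau_n+\sigma w_n-t_n$, where the constant $t_n$ makes zero a median of $y_n$ on $Z$. Let $v_n=\arctan y_n$.

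Outside $S_{n,i}$, the derivative $\partial_iy_n$ has the sign of $\hat p_{n,i}$, and $|\hat p_{n,i}|\ge\alpha_n$. On $S_{n,i}$ we have $|\partial_iy_n|\le\rho_n|p_{n,i}|+2|\partial_iw_n|$. Hence

$$\int_\Omega\alpha_n|\mathcal Dv_n|+(\operatorname{div}\hat{\mathbf p}_n,v_n)=\sum_i\int_\Omega\big(\alpha_n|\partial_iv_n|-\hat p_{n,i}\partial_iv_n\big)\le C(\rho_n+M_{n,1}+M_{n,2})\to0.$$

Thus $\{v_n\}$ is bounded in $BV\cap L^\infty$, and all its $L^2$ cluster points lie in $\mathcal F$. They are constant on $Z$, and the constant is zero by the choice of $t_n$. So $y_n\to0$ in measure on $Z$.

Subtracting the cases $\sigma=1$ and $\sigma=0$ shows that $w_n$ minus a suitable constant tends to zero in measure on $Z$. As $\{w_n\}$ is bounded in $L^2$, its weak limit is constant on $Z$. ∎

We now apply this to the bilevel problems, with $f_n=f$. A weight $\alpha_n\in\mathcal A_{\rm ad}$ is *stationary* for the regularized problem if $(j_n+N)'(\alpha_n)(\alpha'-\alpha_n)\ge0$ for all $\alpha'\in\mathcal A_{\rm ad}$.

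**Theorem 4.3.** *Let $(\gamma_n,\delta_n,\epsilon_n)\to0$.*

(i) *If stationary weights $\alpha_n$ converge to $\alpha$ in $W^{1,s}(\Omega)$, the limits in Theorem 4.2 satisfy*

$$N'(\alpha)(\alpha'-\alpha)+\Big(w,\operatorname{div}\Big(\frac{\alpha'-\alpha}{\alpha}\,\mathbf p\Big)\Big)\ge0\qquad\forall\alpha'\in\mathcal A_{\rm ad}.\tag{4.3}$$

(ii) *Every sequence of global minimizers of $j_n+N$ over $\mathcal A_{\rm ad}$ has a subsequence converging in $W^{1,s}(\Omega)$ to a global minimizer of $(\mathbb P)$.*

(iii) *At every local minimizer $\alpha$ of $(\mathbb P)$ in $W^{1,s}(\Omega)$, some triple $(\mathbf p,w,d)$ satisfies* (a)–(e) *and* (4.3).

*Proof.* Since $W^{1,s}(\Omega)\hookrightarrow X$, assertion (i) is (4.1) with $h_n=\alpha'-\alpha_n$.

In (ii), minimizers exist by Proposition 2.1 and are bounded in $W^{1,s}(\Omega)$. A subsequence converges weakly, hence uniformly, to some $\alpha\in\mathcal A_{\rm ad}$. Lemma 2.2 gives

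$$j(\alpha)+\limsup N(\alpha_n)\le j(\alpha')+N(\alpha')\qquad\forall\alpha'\in\mathcal A_{\rm ad}.$$

Thus $\alpha$ is optimal. The choice $\alpha'=\alpha$ gives $N(\alpha_n)\to N(\alpha)$, and uniform convexity gives strong convergence.

For (iii), choose $\gamma_n=o(\epsilon_n\delta_n)$. Minimize $j_n+N+\frac12\|\cdot-\alpha\|^2$ over the intersection of $\mathcal A_{\rm ad}$ with a closed ball about $\alpha$ on which $\alpha$ is optimal. The preceding argument shows that the minimizers converge strongly to $\alpha$. The ball constraint is eventually inactive, and the derivative of the added term tends to zero. Theorem 4.2 now gives the claim. ∎

**Remark 4.4.** The convergence in Proposition 2.1(ii) is uniform on bounded subsets of $\mathcal A_{\rm ad}$, by compactness. On such a set, Theorems 4.2 and 4.3 therefore remain valid for $0<\beta_n\le\bar\beta_n$, with suitable $\bar\beta_n>0$ that we do not quantify. For $s=2$, the case written out in [11, Proposition 6.3], assertion (i) holds for continuous $\alpha'$ if the weights converge in $X$.

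## 5. Differential sensitivity of the unsmoothed lower-level problem.

Fix $\alpha\in X_+$ and any solution $\mathbf p$ of (D), and write $g_h=\operatorname{div}(h\mathbf p/\alpha)$. For $\alpha'\in X_+$ we have $\alpha'\mathbf p/\alpha\in\mathbf K(\alpha')$, so

$$\Gamma_{\alpha'}(v):=\int_\Omega\alpha'|\mathcal Dv|+(g_{\alpha'},v)\ge0.$$

This expression is linear in $\alpha'$. Consequently,

$$\min(\alpha'/\alpha)\,\Gamma\le\Gamma_{\alpha'}\le\max(\alpha'/\alpha)\,\Gamma.\tag{5.1}$$

Expanding the fidelity term at $u$ and using (2.1), we see that the quotient $W_t=(u(\alpha+th)-u)/t$ minimizes

$$\Phi_t(W):=\frac12(BW,W)-(g_h,W)+\frac1{t^2}\Gamma_{\alpha+th}(u+tW).\tag{5.2}$$

Since $\Phi_t(0)=0$,

$$\|W_t\|\le C\|g_h\|,\qquad\Gamma_{\alpha+th}(u+tW_t)\le Ct^2\|g_h\|^2.\tag{5.3}$$

**Proposition 5.1.** *The map $\alpha\mapsto u(\alpha)$ is locally Lipschitz from $X_+$ to $L^2(\Omega)$. For every $h\in X$, Clarke's generalized derivative $j^\circ(\alpha;h)$ equals $(w,\operatorname{div}(h\mathbf p/\alpha))$ for some solution $(\mathbf p,w,d)$ of the limiting adjoint system.*

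*Proof.* The first claim follows from (5.3) and the product rule. For the second, take $\alpha_n\to\alpha$ and $t_n\downarrow0$ with $(j(\alpha_n+t_nh)-j(\alpha_n))/t_n\to j^\circ(\alpha;h)$. By Lemma 2.2, we can choose vanishing parameters with $\gamma_n=o(\epsilon_n\delta_n)$ and $|j_n-j|\le t_n^2$ at these two weights. Apply the mean value theorem to $j_n$, and then Theorem 4.2. ∎

### 5.1. Staircased reconstructions.

Let $\mathcal C$ be the $L^2$ closure of the cone $\{v-\tau u:v\in\mathcal F,\ \tau\ge0\}$.

**Theorem 5.2.** *Suppose that $u=u(\alpha)$ takes countably many values outside a null set. Then, for every $h\in X$, the quotients $W_t$ converge in $L^2(\Omega)$ as $t\downarrow0$ to the solution of*

$$\text{minimize}\quad\frac12(BW,W)-(g_h,W)\quad\text{over }W\in\mathcal C.\tag{5.4}$$

*Proof.* The coarea formula gives $\Gamma(v)=\int_{\mathbb R}\Gamma(1_{\{v>r\}})\,dr$, with a nonnegative integrand. Hence, for nondecreasing Lipschitz $\varphi$,

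$$\Gamma(\varphi(v))\le\operatorname{Lip}(\varphi)\,\Gamma(v).\tag{5.5}$$

For any Lipschitz $\varphi$ it follows that $\varphi(u)+\operatorname{Lip}(\varphi)u\in\mathcal F$. Thus $V\subset\mathcal C$.

If $W=v-\tau u$ with $v\in\mathcal F$, then $u+tW\in\mathcal F$ for small $t$. By (5.1), $\limsup\Phi_t(W_t)$ is therefore at most the optimal value of (5.4). It suffices to show that every weak cluster point $W$ of $W_t$ lies in $\mathcal C$. Then $W$ solves (5.4), and convergence of the values gives strong convergence.

Let $Z=\{u=r\}$ have positive measure, let $M\in\mathbb N$, and put $v_t=T_M((u-r)/t+W_t)$. By (5.1), (5.3) and (5.5), $\Gamma(v_t)\le Ct$. Hence a subsequence of $v_t$ converges almost everywhere to some $v\in\mathcal F$. A diagonal subsequence works for all $Z$ and $M$. Along it, $W_t$ converges almost everywhere, necessarily to $W$. Thus

$$v=1_ZT_M(W)+M\operatorname{sign}(u-r).$$

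The last term belongs to $V$, so $1_ZT_M(W)\in\mathcal C$. Sum over $Z$ and let $M\to\infty$. ∎

The hypothesis holds, for example, for $K=I$, a scalar weight and any pixel image [14]. The direction $h$ may vary in space.

We say that *strict complementarity* holds if $u$ takes countably many values and all its level sets $\{u=r\}$ of positive measure are rigid.

**Corollary 5.3.** *Under strict complementarity, $j$ is Gâteaux differentiable at $\alpha$, and every solution of the limiting adjoint system satisfies $(w,g_h)=j'(\alpha)h$. If* (A) *holds and $\gamma_n=o(\epsilon_n\delta_n)$, then $j_n'(\alpha_n)h\to j'(\alpha)h$ for all $h\in X$.*

*Proof.* Here $\mathcal F\subset V$, so $\mathcal C=V$. The solution $W\in V$ of (5.4) is linear in $h$, and $(BW,v)=(g_h,v)$ on $V$. By (e), $w\in V$. Then (b) and (d) give

$$(w,g_h)=(Bw,W)=(J_0'(\operatorname{div}\mathbf p),BW)=j'(\alpha)h.$$

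The last assertion follows from Theorem 4.2. ∎

**Example 5.4.** Let the parameters vanish with $\inf_n\gamma_n/(\epsilon_n\delta_n)>0$. We show that the convergence in Corollary 5.3 can then fail. Take $K=I$ and $\alpha_n=\alpha=1$.

Choose $v\in C_c^\infty(\Omega)$ with $\partial_iv\ge-1/2$ everywhere and $\nabla v=(2,2)$ on a ball $U$. A cutoff times a small nondecreasing function of $x_1+x_2$ will do. Put $p_i=T_1(\partial_iv)$ and $f=-\operatorname{div}\mathbf p$.

Let $\mathbf r\in C_c^\infty(\Omega)^2$ be divergence-free and equal to $(1,1)$ on $\operatorname{supp}v$. For small $\eta>0$ we have $\mathbf p-\eta\mathbf r\in\mathbf K(1-\eta)$. Hence $\Omega$ is rigid, $u=0$ for all weights near $1$, and $j'(1)=0$.

Define $u_n=\gamma_nv$, obtain $\mathbf p_n$ from the state equation in (2.5), and set $f_n=u_n-\operatorname{div}\mathbf p_n$. Then $p_{n,i}=A_n(\partial_iv)$, where $A_n\to T_1$ and $A_n'\to T_1'$ boundedly off $\pm1$. Thus $\mathbf p_n\to\mathbf p$ and $f_n\to f$ in $L^2$. On $U$ we have $\mu_{n,i}/\gamma_n\to1$, so $c_{n,i}$ is bounded away from zero there by (2.2).

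Take $0\ne h\in C_c^\infty(U)$ and $J_0(y)=\frac12\|y-\operatorname{div}\mathbf p+g_h\|^2$. Note that $g_h=\partial_1h+\partial_2h\ne0$. By Theorem 4.2, along a subsequence,

$$j_n'(1)h\to(w,g_h)=\|w\|^2-(w,d)\ge\|w\|^2.$$

If $w=0$, then (4.2) gives $\mathbf q_n\to0$ in $L^2(U)$, so $g_h=-d=0$ on $U$. This is a contradiction, and the limit is positive.

### 5.2. Failure of directional differentiability.

**Theorem 5.5.** *Let $K=I$ and $\Omega=(-1,1)\times(-1,2)$. There is $f\in C^\infty(\overline\Omega)$ for which the function $\alpha\mapsto\|u(\alpha)-f\|^2$ of a scalar weight has no left derivative at $\alpha=1$.*

In particular, the difference quotients of $u$ do not even converge weakly. The variance corridor objective with a constant window inherits the failure whenever the variance at $\alpha=1$ lies outside the corridor.

*Proof. Step 1: Construction.* Write points as $(x,y)$. For $k\ge1$ let

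$$n_k=k!,\qquad H_k=\bigcup_{l=0}^{n_k-1}\Big[\frac l{n_k},\frac{l+2^{-k-2}}{n_k}\Big],\qquad S_k=\{0,1\}\cup\bigcup_{l<k}H_l.$$

Then $|S_k|\le1/4$, and $S_k$ consists of at most $\ell_k=2+\sum_{l<k}n_l=o(n_k)$ intervals.

Choose smooth $\varphi_k\ge0$, supported in the interior of $H_k$ and $1/n_k$-periodic on $[0,1]$, with integral $\nu_k>0$ over each period. Make them successively so small that

$$|\varphi_k|_{C^k}\le2^{-k-1},\qquad\sum_{l>k}\int\varphi_l\le\nu_k/k^2.$$

Put $t_k=\nu_k/k$. Let $m_0$ be smooth, zero on $[0,1]$, and in $(0,1/2]$ elsewhere. Let $\pi$ be smooth, equal to $1$ on $[0,1]$, in $[0,1)$ elsewhere, and zero at $-1$ and $2$. Define

$$u(y)=\int_{-1}^y\sum_{k\text{ odd}}\varphi_k,\qquad m=m_0+\sum_{k\text{ even}}\varphi_k,\qquad\mathbf p=\big((1-m(y))(1-x^2),\ \pi(y)\big),$$

$$g=-\operatorname{div}\mathbf p=2x(1-m)-\pi',\qquad f=u+g.$$

Then $f$ is smooth, $\mathbf p\in\mathbf K(1)$, and

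$$\Gamma(v)=\sum_i\int_\Omega\big(|\mathcal D_iv|-p_i\mathcal D_iv\big)\tag{5.6}$$

vanishes at $u$. Hence $u$ is the reconstruction for $\alpha=1$.

We use (5.2) with $h=-1$, so that $g_h=g$ and $\Gamma_{1-t}=(1-t)\Gamma$. The function $u$ also solves (P) with weight $1-t$ and data $f-tg$. The comparison principle for denoising thus gives $|W_t|\le\|g\|_\infty$.

*Step 2: Reduction.* The function

$$M(t):=t^2\Phi_t(W_t)=\min_v\Big\{\frac12\|v-u\|^2-t(g,v-u)+(1-t)\Gamma(v)\Big\}$$

is concave. By (5.3), $M(t)=O(t^2)$ and $M'(t)=-t(g,W_t)+O(t^2)$ almost everywhere. Also,

$$\|u+tW_t-f\|^2=\|g\|^2-2t(g,W_t)+O(t^2).$$

If the left derivative existed, $(g,W_t)$ would converge, and so would $\Phi_t(W_t)=M(t)/t^2$. We exclude this along $t=t_k$.

*Step 3: Odd $k$.* Let $\psi(y)=\min\{1,\operatorname{dist}(u(y),u(S_k))/t\}$, and take the competitor

$$W=-1\ \text{ for }y<0,\qquad W=\psi(y)\operatorname{sign}x\ \text{ for }0\le y\le1,\qquad W=1\ \text{ for }y>1.$$

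Since $t\psi$ is a $1$-Lipschitz function of $u$, the function $u+tW$ is nondecreasing in $y$. It varies in $y$ only where $\pi=1$. Only the jump at $x=0$ contributes to (5.6), and $\psi$ vanishes on $S_k$. Therefore

$$\Gamma(u+tW)=2t\int_0^1m\psi\le2t\sum_{l>k}\int\varphi_l\le2t^2/k.$$

The function $u$ rises by at least $\nu_k\ge t$ over every subinterval of $[0,1]$ of length $1/n_k$. So $\psi=1$ wherever $\operatorname{dist}(y,S_k)\ge1/n_k$, which is a subset of $[0,1]$ of measure at least $3/4-o(1)$. Hence

$$\Phi_t(W_t)\le-2+\int_0^1(\psi^2-2\psi)+o(1)\le-\frac{11}4+o(1).\tag{5.7}$$

*Step 4: Even $k$.* Let $O=(0,1)\setminus S_k$ and define

$$W_\pm(y)=\int_{\pm x>0}2|x|\,W_t(x,y)\,dx,\qquad\zeta=W_+-W_-.$$

Integration by parts bounds $|\zeta(y)|$ by the variation of $W_t(\cdot,y)$. Since $|p_1|\le1-m$, relations (5.3) and (5.6) give

$$\int_0^1m|\zeta|\le Ct.$$

They also bound the negative part of $\mathcal D_2(u+tW_t)$ in $\{0<y<1\}$ by $Ct^2$. Moreover, $\int_Ou'\le t/k$. Hence the negative variation of $W_\pm$ on $O$ is bounded. These functions are themselves bounded, and $O$ has at most $\ell_k$ components. So the total variation of $\zeta$ on $O$ is at most $C\ell_k$.

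For each period interval $Q\subset O$ of $\varphi_k$ we have $\int_Qm\ge\nu_k$, and therefore

$$\int_Q|\zeta|\le\frac1{n_k}\Big(\frac1{\nu_k}\int_Qm|\zeta|+\operatorname{Var}_Q\zeta\Big).$$

These intervals cover $O$ up to measure $2\ell_k/n_k$. Summation gives $\int_O|\zeta|\to0$.

We now estimate $\int(\frac12W_t^2-gW_t)$ over three regions.

- Over $\{y\in O\}$ it is at least $-\int_O|\zeta|=-o(1)$.
- Over $\{y\in S_k\}$ it is at least $-\frac12|S_k|\int_{-1}^14x^2\,dx\ge-\frac13$.
- On each of $\{y<0\}$ and $\{y>1\}$ we have $|\mathbf p|_\infty<1$, and $u$ is constant. By (5.3) and (5.6), $|\mathcal DW_t|\to0$ locally there. Thus $W_t$ approaches the constants in $L^2$, and each of the two sets contributes at least $-1-o(1)$.

Consequently $\Phi_t(W_t)\ge-\frac73-o(1)$ for even $k$. Together with (5.7), this shows that $\Phi_t(W_t)$ has no limit. ∎

## 6. Conclusion.

On rectangles, the bilevel problem $(\mathbb P)$ has a stationarity system for arbitrary $L^2$ data, although its reduced objective need not be directionally differentiable. The system is the limit of the regularized one when the Laplacian is removed first. Under strict complementarity it reproduces the true gradient, and the coupling $\gamma=o(\epsilon\delta)$ ensures that the regularized derivatives approach it.

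We have not proved strong stationarity, and condition (d) is weaker than the vanishing of an adjoint field on the strictly active set. It also remains open whether Theorem 3.1 holds on general Lipschitz domains, and whether $\beta$ may vanish at an arbitrary rate relative to the other parameters.
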